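\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Sensor Threshold for Kalman Filtering\\ of the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kalman filter for a partial differential equation (PDE) usually has fewer
sensors than state variables and must accumulate the missing information over
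time. We determine how many fixed point sensors this takes for the heat
equation in dimension \(d\ge2\). Let \(K\) be the stiffness matrix of the
rank-\(r\) spectral model, and let \(N_o\) sensors be read \(N\) times on
\([0,T]\). As \(r\to\infty\) there is a sharp transition at
\(N_oT=2\gamma_d\tr K^{-1}\), where \(\gamma_d\) is explicit and equals one
for \(d\le4\). Below it, on every domain and for every placement, the
worst-case posterior variance exceeds the parametric level
\(\sigma^2/(NN_o)\) by a factor superpolynomial in \(r\). Above it, on almost
every box, an explicit array attains that level. The critical count has order
\(\log r\) in the plane and \(r^{1-2/d}\) for \(d\ge3\). For independent
random sensors we prove a contraction bound in arbitrary conforming trial
spaces, and on the unit square we locate the threshold to a single sensor.
For data from the PDE itself on almost every rectangle \(\Omega\), with
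diffusivity \(\nu\), the parametric rate requires
\((1+o(1))|\Omega|(2\pi\nu T)^{-1}\log\log N\) fixed sensors, and a
random-feature Kalman filter attains it with that many.
\end{abstract}

\section{Introduction}

An observing system has two resources. Sensors are expensive and usually stay
where they were installed. Additional readings from those sensors are cheap.
Sequential data assimilation uses the dynamics to substitute the second
resource for the first, and it is natural to ask how far the substitution can
go.

The random-feature Kalman filter of Li, Linghu, and Wang \cite{LLW} makes this
question precise. Frozen features and mass whitening reduce a linear PDE to a
linear-Gaussian model of effective rank \(r\). For the heat equation, those
authors bound the posterior trace by a multiple of \(r\sigma^2/N_o\) when the
number of sensors satisfies \(N_o\gtrsim L_\star\log r\), where
\(L_\star\ge r\) is the leverage of the feature space. Under this condition
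each snapshot already determines the state. Their main benchmarks have
\(N_o<r\). They attribute the success of the filter there to observability
accumulated over the filtering window, and give no sensor condition for that
regime.

Control theory explains why the regime is delicate when the sensors do not
move. In one dimension a single well-placed sensor observes the heat equation
\cite{Dolecki}. For \(d\ge2\) no finite set does
\cite[Proposition~3.3]{GLMO}. The sum \(\sum_k\lambda_k^{-1}\) of reciprocal
eigenvalues diverges, and the moment method \cite{FR} breaks down
\cite[Section~1.3]{Letrouit}. The sensor count must therefore grow with the
resolution, but these results give no rate. Eigenvalue multiplicities
determine the count needed for uniqueness \cite{BT}, with no control of noise.
Lattice sampling at a single time \cite{WWZ} is stable, but uses a number of
sensors comparable to the number of resolved modes. Gramian estimates for
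large systems \cite{Penzl,PZB,Olshevsky} show that too few channels cause
exponential ill-conditioning, and provide no matching point-sensor design.
Optimal actuator design at prescribed rank and horizon is studied in
\cite{TZ}.

The mechanism identified here is a dead time. The fast modes seen by one
sensor can combine to imitate any slow signal for a time of about
\(2\sum_k\lambda_k^{-1}\). With \(N_o\) sensors this delay can at best be
shared equally. For \(d\le4\) the resulting condition for accumulated
observability is
\[
N_o\,T>2\tr K^{-1},
\]
where \(K\) is the mass-whitened stiffness matrix and \(T\) is the length of
the window. For \(d\ge5\) an explicit factor \(\gamma_d>1\) appears.

We prove three results. First, this condition is asymptotically sharp for
spectral models (Theorem~\ref{thm:main}). It is necessary on every domain and
for every placement, and it is sufficient on almost every box. Once the dead
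time has passed, an explicit array performs at least as well as observation of
the whole field over the remaining time. Second, independent uniform sensors
succeed in any conforming trial space once their number exceeds, by a
logarithmic factor, the leverage of a short spectral window
(Theorem~\ref{thm:random}). On the unit square, the benchmark domain of
\cite{LLW}, their threshold is exactly the largest eigenvalue multiplicity.
Third, for data from the PDE itself, the parametric rate needs order
\(\log\log N\) fixed sensors in the plane and \((\log N)^{d/2-1}\) for
\(d\ge3\) (Theorem~\ref{thm:pde}). On almost every box the Dirichlet-bubble
random features of \cite{LLW} attain these counts, with the sharp constant in
the plane.

Several tools are classical. The distance formula for real exponentials and
the passage from an infinite to a finite window go back to the
M\"untz--Schwartz theory \cite{Schwartz,FR}. The lower bound starts from the
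state-space identity for all-pass systems, and twice a sum of reciprocal zeros
is a known performance limit in control \cite{QD}. For random sensors we use
Gallagher's majorant \cite{Gallagher}, matrix Chernoff bounds \cite{Tropp},
and an iteration in the spirit of \cite{LR,PW}. Table~\ref{tab:positioning}
compares the conclusions with the closest earlier results.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{p{0.25\linewidth}p{0.31\linewidth}p{0.33\linewidth}}
\toprule
Prior work & Conclusion & This paper\\
\midrule
Per-time Gram bound \cite{LLW} & \(N_o\gtrsim L_\star\log r\) suffices &
Leverage of one spectral window\\
Lattice sampling \cite{WWZ} & Density \((\log\frac1\eps)^{d/2}\) for accuracy \(\eps\) &
Optimal count \((\log\frac1\eps)^{d/2-1}\), or \(\log\log\frac1\eps\) if \(d=2\)\\
Finite sets \cite{GLMO} & A bounded count fails & Sharp rate of growth\\
Gramian bounds \cite{Penzl,PZB,Olshevsky} & One-sided exponential bounds &
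Transition attained by point sensors\\
\bottomrule
\end{tabular}
\caption{Sensor requirements for diffusive systems.}
\label{tab:positioning}
\end{table}

Section~\ref{sec:framework} sets up the model. Section~\ref{sec:theory} proves
the threshold theorem and treats random sensors. Section~\ref{sec:pde} passes
to PDE data and random features, and Section~\ref{sec:discussion} describes
what remains open.

\section{The Fixed-Sensor Filtering Framework}
\label{sec:framework}

This section recalls the coefficient model of \cite{LLW}, expresses its
posterior variance through a Gramian, and defines the critical value of
\(N_oT\).

\subsection{The coefficient model}

Let \(\Omega\subset\mathbb R^d\), \(d\ge2\), be a bounded Lipschitz domain with
normalized volume measure. Let \(A=-\nu\Delta\) with Dirichlet conditions, and
put \(\alpha=d/2\). Weyl's law reads
\begin{equation}\label{eq:weyl}
\#\{k:\lambda_k(A)\le s\}\sim ws^\alpha,
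\qquad w=\frac{|\Omega|}{(4\pi\nu)^\alpha\,\Gamma(\alpha+1)} .
\end{equation}
The domain, \(\nu\), the horizon \(T\), and the noise level \(\sigma\) are
fixed. Constants \(c,C>0\) may depend on them and on other fixed parameters.

A trial space is an \(r\)-dimensional space \(V\subset H^1_0(\Omega)\) of
bounded continuous functions, such as a span of frozen boundary-compatible
features. Mass whitening and a rotation give an orthonormal basis
\(\Psi=(\psi_1,\dots,\psi_r)^\top\) with stiffness matrix
\(K=\operatorname{diag}(\lambda_1\le\dots\le\lambda_r)\). By min--max,
\(\lambda_k\ge\lambda_k(A)\). We write \(\Lambda\ge2\) for an upper bound on
\(\lambda_r\). The \emph{spectral model with cutoff \(\Lambda\)} uses all
eigenfunctions of \(A\) with eigenvalue at most \(\Lambda\), so that
\(r\sim w\Lambda^\alpha\).

Let \(h\) be the time step, \(t_n=nh\), and \(N=\lfloor T/h\rfloor\). The
propagator \(F=\operatorname{diag}(\mu_k)\) is either implicit Euler,
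\((I+hK)^{-1}\), or \(e^{-hK}\). Sensors at \(X_1,\dots,X_{N_o}\in\Omega\) give
\[
z_{n+1}=Fz_n,\qquad y_n=Hz_n+\xi_n,\qquad H_{ik}=\psi_k(X_i),\qquad 0\le n\le N,
\]
with independent \(z_0\sim\mathcal N(m_0,P_0)\) and
\(\xi_n\sim\mathcal N(0,\sigma^2I)\). In Sections~\ref{sec:framework}
and~\ref{sec:theory} we assume \(h\Lambda\le1/2\).

\subsection{Posterior variance and accumulated information}

Set
\[
\bar H=N_o^{-1/2}H,\qquad
W_N=h\sum_{n=0}^NF^n\bar H^\top\bar HF^n,\qquad
\eps^2=\frac{\sigma^2h}{N_o}\sim\frac{\sigma^2T}{NN_o}.
\]
The final analysis covariance of the Kalman filter is
\(P_N^a=F^N(P_0^{-1}+\eps^{-2}W_N)^{-1}F^N\). We study the \emph{variance
inflation factor}
\begin{equation}\label{eq:V}
\V=\eps^{-2}\sup_{P_0\succ0}\tr P_N^a=\sum_k\mu_k^{2N}(W_N^{-1})_{kk},
\end{equation}
which is infinite if \(W_N\) is singular. A bound on \(\V\) means that the
filter contracts at the parametric rate \(\eps^2\) for every prior. We write
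\(\|a\|_W^2=a^*Wa\), and note that
\((W^{-1})_{kk}=\sup_a|a_k|^2/\|a\|_W^2\).

A Cayley transform passes to continuous time. Let
\(S=\operatorname{diag}(s_k)=\frac2h(I-F)(I+F)^{-1}\). Then \(s_k\) equals
\(\lambda_k/(1+h\lambda_k/2)\) or \(\frac2h\tanh(h\lambda_k/2)\). Both
functions have derivative in \([1-h\Lambda,1]\) on \([0,\Lambda]\), and
\begin{equation}\label{eq:cayley}
|s_j-s_k|\ge(1-h\Lambda)|\lambda_j-\lambda_k|,\qquad
(1-h\Lambda)\lambda_k\le s_k\le h^{-1}\log\mu_k^{-1}\le\lambda_k .
\end{equation}
In particular, for each \(t>0\) the sum \(\sum_ke^{-ts_k}\) is bounded
uniformly over trial spaces. Define
\[
\W=\int_0^\infty e^{-tS}\bar H^\top\bar He^{-tS}\,dt,\qquad D=I+\tfrac h2S .
\]
Since \(h/(1-\mu_j\mu_k)=D_{jj}D_{kk}/(s_j+s_k)\), we have
\begin{equation}\label{eq:Winf}
W_N\preceq W_\infty=D\W D,\qquad I\preceq D\preceq2I .
\end{equation}

\subsection{The critical sensor-time budget}

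Put \(\gamma_2=1\), and for \(d\ge3\) put
\[
\gamma_d=\frac{\alpha-1}{2}\,\sup_{x>0}\frac1x
\int_0^1\log\Bigl|\frac{s+x}{s-x}\Bigr|\,s^{\alpha-1}ds .
\]

\begin{lemma}[Value of the constant]\label{lem:gamma}
One has \(\gamma_3=\gamma_4=1\), and \(1<\gamma_d<\infty\) for \(d\ge5\).
\end{lemma}

The proof is in Appendix~\ref{app}. For the spectral model define
\begin{equation}\label{eq:Theta}
\Theta(\Lambda)=2\gamma_d\tr K^{-1}\sim
\begin{cases}
2w\log\Lambda,&d=2,\\
2\gamma_d\frac{\alpha}{\alpha-1}w\Lambda^{\alpha-1},&d\ge3 .
\end{cases}
\end{equation}
It enters the proofs through the Green potential of the Weyl density:
\begin{equation}\label{eq:green}
G_\Lambda(z)=w\int_0^\Lambda\log\Bigl|\frac{s+z}{s-z}\Bigr|\,d(s^\alpha),
\qquad
\sup_{\lambda_1\le x\le\Lambda}\frac{G_\Lambda(x)}{x}\le(1+o(1))\Theta(\Lambda).
\end{equation}
For \(d\ge3\), scaling gives \(\sup_{x>0}G_\Lambda(x)/x\sim\Theta(\Lambda)\).
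For \(d=2\), we have
\(G_\Lambda(x)/x=w\int_0^{\Lambda/x}\log|\frac{t+1}{t-1}|\,dt
\le2w\log(\Lambda/x)+C\).

\section{Sensor Thresholds and Posterior Contraction}
\label{sec:theory}

Section~\ref{ssec:lower} bounds \(\V\) from below for arbitrary sensors.
Section~\ref{ssec:cert} reduces upper bounds to a modal inequality and
verifies it for an explicit array. Section~\ref{ssec:main} combines the two,
and Section~\ref{ssec:random} treats random sensors.

\subsection{An obstruction for every placement}
\label{ssec:lower}

\begin{proposition}[Lower bound]\label{prop:lower}
Let \(T'=T/(1-h\Lambda)\) and \(z=x+iy\) with \(x,y>0\). For every trial space
and every real observation matrix with \(N_o\) rows and \(\V<\infty\),
\[
3+\frac{16x}{y^2}\|\bar H\|^2\,\V\ \ge\
\exp\Bigl(\frac2{N_o}\sum_k\log\Bigl|\frac{s_k+z}{s_k-z}\Bigr|-2xT'\Bigr).
\]
\end{proposition}

\begin{proof}
The Lyapunov equation \(S\W+\W S=\bar H^\top\bar H\) gives
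\begin{equation}\label{eq:allpass}
(S+z)\W(S+\bar z)=(S-\bar z)\W(S-z)+2x\bar H^\top\bar H .
\end{equation}
The matrix \(R=\bar H(S-z)^{-1}\W^{-1/2}\) has rank at most \(N_o\). Taking
determinants,
\begin{equation}\label{eq:det}
\prod_k\Bigl|\frac{s_k+z}{s_k-z}\Bigr|^2=\det(I+2xR^*R)\le(1+2x\|R\|^2)^{N_o}.
\end{equation}
By \eqref{eq:cayley}, \(\mu_k^N\ge e^{-T's_k}\). By \eqref{eq:Winf},
\((\W^{-1})_{kk}\le4(W_N^{-1})_{kk}\). Hence
\(\|e^{-T'S}a\|^2\le4\V\|a\|_\W^2\). Now write
\[
\bar H(S-z)^{-1}a=\int_0^{T'}e^{zt}\bar He^{-tS}a\,dt
+e^{zT'}\bar H(S-z)^{-1}e^{-T'S}a .
\]
Cauchy--Schwarz and \(\|(S-z)^{-1}\|\le1/y\) yield
\(\|R\|\le e^{xT'}\bigl((2x)^{-1/2}+2y^{-1}\|\bar H\|\V^{1/2}\bigr)\).
Substitute this in \eqref{eq:det}.
\end{proof}

\subsection{Observation certificates}
\label{ssec:cert}

\subsubsection{Finite Window}

The next lemma lets us work on an infinite window with no loss in the critical
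time.

\begin{lemma}[Finite-window certificate]\label{lem:window}
Fix \(0<T_1<T\) and \(C_0\), and put \(\eta=(T-T_1)/4\). There are \(h_0,C>0\)
with the following property. If a model with \(h\le h_0\) satisfies
\(\|\bar He^{-\eta S}\|\le C_0\) and
\begin{equation}\label{eq:modal}
|a_k|\le C_0e^{T_1s_k}\|a\|_\W\qquad\text{for all }a\in\mathbb R^r\text{ and all }k,
\end{equation}
then \(|a_k|\le Ce^{T_1s_k}\|a\|_{W_N}\) for all \(a,k\), and \(\V\le C\).
\end{lemma}

\begin{proof}
By \eqref{eq:Winf}, inequality \eqref{eq:modal} also holds with \(W_\infty\) in
place of \(\W\). For the first claim it therefore suffices to show
\(W_N\succeq cW_\infty\) for small \(h\). If this fails, there are models with
\(h\to0\) and real vectors with \(\|a\|_{W_\infty}=1\) and \(\|a\|_{W_N}\to0\).
They satisfy \(\|e^{-(T_1+\eta)S}a\|\le C\).

Put \(f(t)=\bar HF^{t/h}a\), \(g=f^\top f\), and \(T_2=T_1+2\eta\). The scalar
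function \(g\) is entire and nonnegative on the real axis. By
\eqref{eq:cayley} and the bound on \(\bar He^{-\eta S}\),
\[
|g(t)|\le Ce^{-\lambda_1(A)(\operatorname{Re}t-T_2)},\qquad \operatorname{Re}t\ge T_2 .
\]
By Montel's theorem a subsequence converges locally uniformly on
\(\operatorname{Re}t>T_2\). Since \(h\sum_{n\le N}g(t_n)\to0\), the limit
vanishes on \((T_2,T)\), and hence everywhere. The displayed bound then gives
\(h\sum_{n>N}g(t_n)\to0\). This contradicts \(h\sum_{n\ge0}g(t_n)=1\).

Finally, \eqref{eq:V} gives \(\V\le C\sum_ke^{-2(T-h-T_1)s_k}\le C\).
\end{proof}

\subsubsection{Alias Classes}

A box \(\Omega=\prod_i(0,\ell_i)\) is \emph{Diophantine} if
\(|\sum_in_i\ell_i^{-2}|\ge c|n|^{-C}\) for all
\(n\in\mathbb Z^d\setminus\{0\}\). Almost every box is Diophantine, and so is
\((0,1)\times(0,2^{1/4})\). On a box we use the coordinates
\(\bar x_i=x_i/\ell_i\) and label modes by \(k\in\{1,2,\dots\}^d\):
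\[
\psi_k=2^{d/2}\prod_i\sin(\pi k_i\bar x_i),\qquad
\lambda_k=\nu\pi^2\sum_ik_i^2\ell_i^{-2}.
\]
Because \(|\psi_k|\le2^{d/2}\), every placement satisfies
\begin{equation}\label{eq:box}
\|\bar He^{-\eta S}\|\le C_\eta\quad(\eta>0),\qquad \|a\|_\W\le C\sum_k|a_k| .
\end{equation}
A grid of sensors splits the modes into classes and reports one scalar
exponential sum for each class. The next lemma computes the dead time of one
such sum.

\begin{lemma}[Dead time of a class]\label{lem:class}
On a Diophantine box, consider spectral models with \(\Lambda\to\infty\) and
\(h\Lambda\to0\). Let \(p\ge1\) and \(\beta>0\) depend on \(\Lambda\), with
\(p^{1-d}\Lambda^{(d-3)/2}\log\Lambda\to0\), and fix
\(T_1>\limsup\beta\Theta(\Lambda)\). Suppose a set \(\mathcal C\) of retained
modes satisfies, with a fixed \(C_1\),
\begin{equation}\label{eq:count}
\#\{k\in\mathcal C:s\le\lambda_k\le s'\}\le
\beta w(s'^\alpha-s^\alpha)+C_1\bigl(1+\sqrt{s'}/p\bigr)^{d-1},
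\qquad0\le s\le s'\le\Lambda .
\end{equation}
Then for large \(\Lambda\), uniformly in \(\mathcal C\), \(j\in\mathcal C\), and
complex \(c_k\),
\[
|c_j|\le Ce^{T_1s_j}\Bigl\|\sum_{k\in\mathcal C}c_ke^{-s_kt}\Bigr\|_{L^2(0,\infty)} .
\]
\end{lemma}

\begin{proof}
The eigenvalues are distinct. Cauchy's determinant for the Gram matrix
\(((s_j+s_k)^{-1})\) gives the classical inequality
\begin{equation}\label{eq:muntz}
|c_j|\le\sqrt{2s_j}\prod_{k\ne j}\frac{s_j+s_k}{|s_j-s_k|}\,
\Bigl\|\sum_kc_ke^{-s_kt}\Bigr\|_{L^2(0,\infty)} .
\end{equation}
Each factor equals \(1+2\min(s_j,s_k)/|s_j-s_k|\). By \eqref{eq:cayley} and
concavity, the logarithm of the product is at most \(\Sigma/(1-h\Lambda)\),
where
\[
\Sigma=\sum_{k\in\mathcal C\setminus\{j\}}\log\frac{x+\lambda_k}{|x-\lambda_k|},
\qquad x=\lambda_j .
\]
By the Diophantine condition, each term is at most \(U=C\log(2+x)\). A term
exceeds \(u\) exactly when \(x\tanh(u/2)<\lambda_k<x\coth(u/2)\). In that case
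\(\lambda_k\le\rho(u):=\min(\Lambda,x+2x/u)\). Integrating \eqref{eq:count}
over these intervals for \(0<u<U\) gives
\[
\Sigma\le\beta G_\Lambda(x)+CU+Cp^{1-d}\int_0^U\rho(u)^{(d-1)/2}\,du .
\]
For \(d=2\) the integral is at most \(C\sqrt x\log(2+x)\). For \(d\ge3\) use
\(\rho^{(d-1)/2}\le\Lambda^{(d-3)/2}\rho\) and
\begin{equation}\label{eq:rho}
\int_0^U\rho(u)\,du\le Cx\log\Lambda .
\end{equation}
In both cases \eqref{eq:green} yields
\(\Sigma\le(\beta\Theta(\Lambda)+\eta)x+C_\eta\) for every \(\eta>0\) and all
large \(\Lambda\). Choose \(\eta\) small and absorb \(\sqrt{2s_j}\) in the
exponential.
\end{proof}

Condition \eqref{eq:count} will come from an elementary count. Any translate
of a rectangular lattice with meshes \(m_1,\dots,m_d\ge p\) has
\begin{equation}\label{eq:lattice}
\frac{2^dws^\alpha}{m_1\cdots m_d}+O\bigl((1+\sqrt s/p)^{d-1}\bigr)
\end{equation}
points in the open or closed ellipsoid
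\(\{k\in\mathbb R^d:\lambda_k\le s\}\). To see this, rescale the lattice to
\(\mathbb Z^d\). The ellipsoid becomes a convex set of diameter
\(O(\sqrt s/p)\), and the error is bounded by the number of unit cells that
meet its boundary.

\subsubsection{Two-Grid Array}

A regular grid shares the modes equally among its sensors, but it misses the
modes that vanish on it. A much smaller shifted grid recovers those.

\begin{construction}[Two-grid array]\label{con:grid}
For large \(N_o\), let \(J=\lceil\log N_o\rceil\). Let \(p\) be the largest
integer with \((J^d+1)p^d\le N_o\), and put \(q=Jp+1\). In the coordinates
\(\bar x\), place sensors at
\[
\mathcal X_1=\{j/q:j\in\{1,\dots,q-1\}^d\},\qquad
\mathcal X_2=\{\sqrt2\,\mathbf 1+2j/p:j\in\{0,\dots,p-1\}^d\}.
\]
The set \(\mathcal X_2\) is folded into \((0,1)^d\) by applying
\(t\mapsto\operatorname{dist}(t,2\mathbb Z)\) to each coordinate. Folding
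changes the value of a sine series only by a sign. The remaining \(o(N_o)\)
sensors are placed anywhere. Note that \(q^d\sim N_o\) and \(\gcd(p,q)=1\).
\end{construction}

\begin{proposition}[Modal certificate for the array]\label{prop:grid}
On a Diophantine box, consider spectral models with \(\Lambda\to\infty\),
\(h\Lambda\to0\), and \(T_*:=\limsup\Theta(\Lambda)/N_o<\infty\). For every
\(T_1>T_*\) there is \(C_0\) such that the two-grid array satisfies
\eqref{eq:modal} for all large \(\Lambda\).
\end{proposition}

\begin{proof}
We have \(N_o\ge c\,\Theta(\Lambda)\to\infty\) and \(p=N_o^{1/d-o(1)}\). For
\(d\ge3\) it follows that \(p^{d-1}\ge\Lambda^{(d-3)/2+1/d-o(1)}\). Thus \(p\)
meets the hypothesis of Lemma~\ref{lem:class} in every dimension. Put
\(\eta=(T_1-T_*)/4\), and let \(Z\) be the set of retained modes with
\(q\mid k_i\) for some \(i\).

\emph{Modes outside \(Z\).}
For \(\kappa\in\{1,\dots,q-1\}^d\), let \(\mathcal C_\kappa\) consist of the
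retained modes with \(k_i\equiv\pm\kappa_i\pmod{2q}\) for all \(i\). These
classes partition the complement of \(Z\). On \(\mathcal X_1\) we have
\(\psi_k=\pm\psi_\kappa\) for \(k\in\mathcal C_\kappa\), and \(\psi_k=0\) for
\(k\in Z\). The vectors \(q^{-d/2}\psi_\kappa|_{\mathcal X_1}\) are
orthonormal, so
\[
\Bigl|\sum_{k\in\mathcal C_\kappa}\pm a_ke^{-s_kt}\Bigr|^2
\le N_oq^{-d}\,\|\bar He^{-tS}a\|^2 .
\]
The elements of \(\mathcal C_\kappa\) are coordinatewise absolute values of
points of \(\kappa+2q\mathbb Z^d\). By \eqref{eq:lattice}, condition
\eqref{eq:count} holds with \(\beta=q^{-d}\sim1/N_o\). Lemma~\ref{lem:class}
gives
\[
|a_k|\le Ce^{(T_*+\eta)s_k}\|a\|_\W,\qquad k\notin Z .
\]

\emph{Modes in \(Z\).}
Let \(a_Z\) be the restriction of \(a\) to \(Z\), and put
\(b=e^{-(T_*+2\eta)S}a_Z\). The semigroup \(e^{-tS}\) contracts
\(\|\cdot\|_\W\). Subtracting the modes already bounded and using
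\eqref{eq:box}, we get
\begin{equation}\label{eq:subtract}
\|b\|_\W\le\|a\|_\W+C\sum_{k\notin Z}e^{-(T_*+2\eta)s_k}|a_k|\le C\|a\|_\W .
\end{equation}
Fix \(k\in Z\), and define
\(\zeta_l=p^{-d}\sum_je^{-2\pi ij\cdot k/p}\psi_l(\sqrt2\,\mathbf 1+2j/p)\). By
Cauchy--Schwarz,
\[
\Bigl|\sum_{l\in Z}\zeta_lb_le^{-s_lt}\Bigr|^2\le N_op^{-d}\,\|\bar He^{-tS}b\|^2 .
\]
We have \(\zeta_l=0\) unless \(l_i\equiv\pm k_i\pmod p\) for all \(i\). The
modes in this sum are therefore absolute values of points of
\(k+p\mathbb Z^d\) that have a coordinate divisible by \(q\). Since
\(\gcd(p,q)=1\), those points lie on \(d\) translated lattices, each with one
mesh \(pq\) and the other meshes \(p\). So \eqref{eq:count} holds with
\(\beta=d2^d/(qp^d)\), and \(\beta\Theta(\Lambda)=O(J^d/q)\to0\).
Lemma~\ref{lem:class} gives
\[
|\zeta_kb_k|\le C(N_op^{-d})^{1/2}e^{\eta s_k}\|a\|_\W .
\]
Here \(|\zeta_k|\) is a product of \(d\) factors. The \(i\)th factor is
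\(2^{-1/2}\) if \(p\nmid2k_i\), and otherwise it is
\(\sqrt2\,|\sin(\pi\sqrt2k_i)|\ge c/k_i\). Also
\(N_op^{-d}\le CJ^d\le Cq\le C\sqrt{\lambda_k}\), because \(k\in Z\). These
polynomial losses are absorbed by one more factor \(Ce^{\eta s_k}\). Hence
\(|a_k|\le Ce^{(T_*+4\eta)s_k}\|a\|_\W\).
\end{proof}

\subsection{Threshold theorem}
\label{ssec:main}

\begin{theorem}[Sharp sensor threshold]\label{thm:main}
Consider spectral models with \(\Lambda\to\infty\) and \(h\Lambda\to0\), and
recall that \(\Theta(\Lambda)=2\gamma_d\tr K^{-1}\).
\begin{enumerate}
\item[(a)] Suppose \(\liminf\Theta(\Lambda)/N_o>T\). On every domain there is
\(c>0\) such that, for large \(\Lambda\) and every placement of the sensors,
\[
\V\ge\exp(r^c)\quad(d=2),\qquad \V\ge\exp(cr^{2/d})\quad(d\ge3).
\]
\item[(b)] Suppose \(T_*:=\limsup\Theta(\Lambda)/N_o<T\). On a Diophantine box,
the two-grid array gives
\begin{equation}\label{eq:limit}
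\limsup\V\le\sum_{k}\frac{2\lambda_k(A)}{e^{2\lambda_k(A)(T-T_*)}-1}<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose \(T_0>T\) such that \(1/N_o\ge T_0/\Theta(\Lambda)\) eventually, and
choose \(\eta>0\) with \((1-3\eta)T_0>T\). We find \(z=x+iy\) such that, for
large \(\Lambda\),
\begin{equation}\label{eq:choose}
\sum_k\log\Bigl|\frac{s_k+z}{s_k-z}\Bigr|\ge(1-3\eta)\,x\,\Theta(\Lambda).
\end{equation}
For \(d\ge3\), monotone convergence gives a fixed \(z_0=x_0+iy_0\) with
\(x_0,y_0>0\) and \(G_1(z_0)/x_0\ge(1-\eta)\sup_{x>0}G_1(x)/x\). Take
\(z=\Lambda z_0\). By \eqref{eq:weyl} and \eqref{eq:cayley}, the sum is
asymptotic to \(\Lambda^\alpha G_1(z_0)\), which proves \eqref{eq:choose}. For
\(d=2\), take \(z=(1+i)\Lambda^\eta\). All terms are nonnegative, and those
with \(\lambda_k\ge\Lambda^{2\eta}\) equal \((2+o(1))x/\lambda_k\). Their sum
is \((1-2\eta+o(1))x\Theta(\Lambda)\), which again proves \eqref{eq:choose}.

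The exponent in Proposition~\ref{prop:lower} is thus at least \(cx\).
Comparison with the free heat kernel at time \(1/\Lambda\) gives
\(\|\bar H\|^2\le\sup_\Omega\|\Psi\|^2\le C\Lambda^\alpha\). The claim follows
since \(r\sim w\Lambda^\alpha\).

(b) Fix \(T_*<T_1<T_2<T\). Proposition~\ref{prop:grid}, \eqref{eq:box}, and
Lemma~\ref{lem:window} give \(|a_j|\le Ce^{T_1s_j}\|a\|_{W_N}\). So the terms
of \eqref{eq:V} have a summable majorant independent of \(\Lambda\), and it
suffices to bound each term.

Fix a mode \(k\), and let \(a\) minimize \(\|a\|_{W_N}\) subject to \(a_k=1\).
Then \(\|a\|_{W_N}^2=1/(W_N^{-1})_{kk}\le(W_N)_{kk}\le C\), and hence
\(|a_j|\le Ce^{T_1s_j}\). Every subsequence has a further subsequence along
which each \(a_j\) converges to some \(a_j^\infty\). Along it,
\(\Psi^\top F^{t/h}a\) converges uniformly on \([T_2,T]\times\overline\Omega\)
to \(u=\sum_ja_j^\infty e^{-\lambda_jt}\psi_j\). The sensors become uniformly
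distributed, and \(a_k^\infty=1\). Therefore
\[
\liminf\|a\|_{W_N}^2\ge\int_{T_2}^T\|u(t)\|_{L^2}^2\,dt\ge\int_{T_2}^Te^{-2\lambda_kt}\,dt .
\]
It follows that
\(\limsup\mu_k^{2N}(W_N^{-1})_{kk}\le2\lambda_k/(e^{2\lambda_k(T-T_2)}-1)\).
Let \(T_2\downarrow T_*\).
\end{proof}

\begin{remark}[Meaning of the threshold]
In two and three dimensions the critical counts \(\Theta(\Lambda)/T\) are
asymptotic to
\[
\frac{|\Omega|}{2\pi\nu T}\log r
\qquad\text{and}\qquad
\frac{|\Omega|}{\pi^2\nu^{3/2}T}\sqrt\Lambda\asymp r^{1/3}.
\]
The series in \eqref{eq:limit} is the limiting value of \(\V\) when the whole
field is observed, so that \(\bar H^\top\bar H=I\), but only during
\([T_*,T]\). The transition is not a rank condition. On a Diophantine box, one
generic sensor already makes \(W_N\) invertible when \(N\ge r-1\).
\end{remark}

\subsection{Independent random sensors}
\label{ssec:random}

We now draw the sensors independently and uniformly, and reuse them at every
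analysis time. The trial space is arbitrary. Define its \emph{windowed
leverage}
\[
L_{\rm win}=\sup_{x\in\Omega,\ s\ge0}\ \sum_{s\le\lambda_k\le s+\log\Lambda}\psi_k(x)^2 .
\]
The leverage used in \cite{LLW} is the same sum taken over all modes.

\begin{theorem}[Contraction under windowed leverage]\label{thm:random}
There are \(C,h_0>0\), depending only on \(\Omega,\nu,T\), such that the
following holds for every trial space and \(0<\delta<1\). If \(h\le h_0\) and
\(N_o\ge CL_{\rm win}\log(2r/\delta)\), then \(\V\le C\) with probability at
least \(1-\delta\).
\end{theorem}

\begin{proof}
We use a standard interpolation estimate. There are absolute constants \(C\)
and \(\vartheta\in(0,1)\) such that every holomorphic
\(g:\{\operatorname{Re}t>1\}\to\mathbb C^n\) with \(\|g\|\le1\) satisfies
\begin{equation}\label{eq:twoconst}
\sup_{|v|\le1}\|g(4+iv)\|^2\le C\Bigl(\int_2^3\|g(t)\|^2dt\Bigr)^{\vartheta}.
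\end{equation}
Indeed, for a unit vector \(e\), the primitive \(\int_2^te^*g\) is bounded by
\(\|g\|_{L^2(2,3)}\) on \([2,3]\), and by a constant on the rectangle
\((1,6)+i(-2,2)\). Apply the two-constants theorem and then Cauchy's estimate.

Let \(m\) be the least integer with \((1-\vartheta)^m\Lambda\le1\). Put
\(\tau=T/(16m)\), so that \(1/\tau\le C\log\Lambda\).

\emph{Imaginary time.}
The positive semidefinite matrices
\[
Q(x)=\frac1{2\tau}\int_{-\tau}^\tau e^{ivS}\Psi(x)\Psi(x)^\top e^{-ivS}\,dv
\]
satisfy \(\mathbb E\,Q(X_i)=I\). Majorize the weight
\((2\tau)^{-1}\mathbf 1_{[-\tau,\tau]}\) by a multiple of the Fej\'er kernel
whose Fourier transform is supported in \([-1/\tau,1/\tau]\). This gives
\[
a^*Q(x)a\le C\!\!\sum_{|s_j-s_k|\le1/\tau}\!\!|a_j\psi_j(x)\,a_k\psi_k(x)|
\le C\!\!\sum_{|s_j-s_k|\le1/\tau}\!\!|a_j|^2\psi_k(x)^2\le CL_{\rm win}\|a\|^2 .
\]
By the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}, the event
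\(\frac12I\preceq N_o^{-1}\sum_iQ(X_i)\preceq\frac32I\) fails with probability
at most \(2r\exp(-cN_o/L_{\rm win})\le\delta\). We work on this event.

Let \(f(t)=\bar He^{-tS}a\). The mean of \(\|f\|^2\) over a vertical segment of
length \(2\tau\) with real part \(t\) lies between \(\frac12\) and \(\frac32\)
times \(\|e^{-tS}a\|^2\). The mean value inequality on discs of radius
\(\tau\) then gives
\begin{equation}\label{eq:smooth}
\|f(t)\|^2\le2\|a\|^2,\qquad\operatorname{Re}t\ge\tau .
\end{equation}

\emph{Real time.}
Put \(E_j=\|e^{-4j\tau S}a\|^2\) and
\(b_j=\tau^{-1}\int_{4j\tau}^{4(j+1)\tau}\|f\|^2dt\). Apply \eqref{eq:smooth},
\eqref{eq:twoconst}, and the lower bound on vertical means to the state
\(e^{-4j\tau S}a\). The result is
\[
E_{j+1}\le(C_2b_j)^\vartheta E_j^{1-\vartheta}
\]
with an absolute constant \(C_2\). Since \(E_0\le e^{8\tau\Lambda}E_1\), we also
get \(E_0\le C_2e^{8\tau\Lambda/\vartheta}b_0\). Iteration and the weighted
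arithmetic-geometric mean inequality give
\[
E_j\le C_2\exp\bigl(8\tau\Lambda(1-\vartheta)^j/\vartheta\bigr)
\sum_{i<j}(1-\vartheta)^{j-1-i}b_i .
\]
The exponential is bounded for \(j\ge m\), and \(E_j\) is nonincreasing.
Summing over \(m<j\le2m\) gives \(mE_{2m}\le C\tau^{-1}\|a\|_\W^2\). Since
\(m\tau=T/16\), this says
\begin{equation}\label{eq:half}
\|e^{-TS/2}a\|\le C\|a\|_\W .
\end{equation}
By \eqref{eq:smooth} and \eqref{eq:half}, Lemma~\ref{lem:window} applies with
\(T_1=T/2\).
\end{proof}

\begin{corollary}[Smooth domains, cubes, and the square]\label{cor:square}
Consider spectral models with \(\Lambda\to\infty\), and let
\(\mathfrak m(\Lambda)\) be the largest multiplicity of a retained eigenvalue.
If \(N_o<\mathfrak m(\Lambda)\), then \(\V=\infty\) for every placement. For
independent uniform sensors, \(\V\le C\) with probability tending to one in
each of the following cases:
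\begin{enumerate}
\item[(a)] \(\Omega\) has smooth boundary and \(N_o\ge Cr^{1-1/d}\log r\);
\item[(b)] \(\Omega=(0,1)^d\) and \(N_o\ge C\,\mathfrak m(\Lambda)\log^2r\);
\item[(c)] \(\Omega=(0,1)^2\) and \(N_o\ge\mathfrak m(\Lambda)\).
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app}. On the square
\(\mathfrak m(\Lambda)=r^{o(1)}\). At that count, one additional random sensor
takes the worst-case variance from infinity to the parametric order.

\section{Consistency with the Heat Equation}
\label{sec:pde}

So far the data came from the coefficient model. We now let them come from the
PDE, with no truncation, and allow arbitrary estimators.

\subsection{Minimax threshold}

Let \(h=T/N\) and \(1\le N_o\le N\). We observe
\[
y_{n,i}=(e^{-t_nA}u_0)(X_i)+\xi_{n,i},\qquad1\le n\le N,\quad1\le i\le N_o ,
\]
with independent \(\mathcal N(0,\sigma^2)\) errors. Define the minimax risk
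\[
\mathcal R=\inf_{\widehat u}\ \sup_{\|u_0\|_{L^2}\le1}
\mathbb E\|\widehat u-e^{-TA}u_0\|_{L^2}^2 .
\]
Testing \(u_0=\pm\eps\psi_1\), with \(\psi_1\) the ground state, shows that
always \(\mathcal R\ge c\eps^2\). Put \(L=\log(1/\eps)\asymp\log N\) and
\(N_{\rm crit}=\Theta(L/T)/T\). By \eqref{eq:Theta},
\[
N_{\rm crit}\sim\frac{|\Omega|}{2\pi\nu T}\log\log N\quad(d=2),\qquad
N_{\rm crit}\asymp(\log N)^{d/2-1}\quad(d\ge3).
\]
A coefficient model has solution operators
\(\widetilde E_nv=\Psi^\top F^n\langle\Psi,v\rangle\). We call a sequence of
models \emph{consistent} if, for every \(\theta\in(0,1)\),
\begin{equation}\label{eq:consistent}
\max_{\theta N\le n\le N}\|\widetilde E_n-e^{-t_nA}\|_{L^2\to L^\infty}\le C_\theta/N .
\end{equation}
These models need not satisfy \(h\lambda_r\le1/2\). Finally, let
\(\chi_d=\inf_{0<\theta<1}\theta^{1-\alpha}/(1-\theta)\). Thus \(\chi_2=1\) and
\(\chi_3=3\sqrt3/2\).

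\begin{theorem}[Sensors needed for the parametric rate]\label{thm:pde}
Let \(N\to\infty\).
\begin{enumerate}
\item[(a)] Suppose \(\limsup N_o/N_{\rm crit}<1\). On every domain and for
every placement, eventually
\[
\mathcal R\ge\eps^2\exp((\log N)^c)\quad(d=2),\qquad
\mathcal R\ge\eps^2N^c\quad(d\ge3).
\]
\item[(b)] Suppose \(\liminf N_o/N_{\rm crit}>\chi_d\), and use the two-grid
array on a Diophantine box. There is \(\theta\in(0,1)\) with the following
property. For any consistent sequence of models, the Kalman filter with prior
\(\mathcal N(0,I_r)\) that assimilates the data with \(t_n\ge\theta T\) has a
final mean \(m_N^a\) and covariance \(P_N^a\) satisfying
\[
\tr P_N^a+\sup_{\|u_0\|_{L^2}\le1}
\mathbb E\|\Psi^\top m_N^a-e^{-TA}u_0\|_{L^2}^2\le C\eps^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use the spectral model with \(F=e^{-hK}\) and \(\Lambda=(1-\eta)L/T\). Its
trajectories solve the PDE exactly, and Theorem~\ref{thm:main}(a) applies for
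small \(\eta>0\). By \eqref{eq:V} there is \(a\ne0\) with
\(\|a\|_{W_N}^2\le(r/\V)\|F^Na\|^2\). Scale it so that
\[
\|F^Na\|^2=\eps^2\min(\V/r,\,e^{2\eta L}).
\]
Then \(\|a\|_{W_N}\le\eps\) and \(\|a\|\le e^{T\Lambda}\eps e^{\eta L}=1\). The
data laws for \(u_0=\pm\Psi^\top a\) have Kullback--Leibler divergence at most
\(2\eps^{-2}\|a\|_{W_N}^2\le2\). The two-point bound
\cite[Theorem~2.2]{Tsybakov} gives \(\mathcal R\ge c\|F^Na\|^2\). Since
\(\Lambda\asymp\log N\), the claim follows.

(b) Put \(\Lambda=(1+\eta)L/(\theta T)\). By \eqref{eq:Theta} and the
definition of \(\chi_d\), we can choose \(\theta\) and \(\eta>0\) so that
\(\limsup\Theta(\Lambda)/N_o<(1-\theta)T\). After multiplication by
\(\sqrt{h/N_o}\), the assimilated data take the form
\(Y=\mathcal Ou_0+\eps\xi\), with \(\xi\) standard Gaussian. Write
\(E=e^{-TA}\), and let \(\Pi\) be the spectral projector of \(A\) on
\([0,\Lambda]\).

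Apply Theorem~\ref{thm:main}(b) with the exact propagator and horizon
\((1-\theta)T\), starting at step \(\lceil\theta N\rceil\). The least-squares
estimator \(B\) of the final state in that model satisfies
\(B\mathcal O\Pi=E\Pi\) and \(\|B\|_\HS^2=\V\le C\). Moreover,
\[
\|\mathcal O(I-\Pi)\|_\HS^2+\|E(I-\Pi)\|_\HS^2
\le C\sum_{\lambda_k(A)>\Lambda}e^{-2\theta T\lambda_k(A)}\le C\eps^2 .
\]
Let \(\widetilde{\mathcal O}\) be the analogue of \(\mathcal O\) built from
\(\widetilde E_n\). By \eqref{eq:consistent} and \(N_o\le N\), both
\(\widetilde{\mathcal O}-\mathcal O\) and \(\widetilde E_N-E\) have
Hilbert--Schmidt norm at most \(C\eps\). Hence
\[
\mathcal J(B):=\|B\widetilde{\mathcal O}-\widetilde E_N\|_\HS^2+\eps^2\|B\|_\HS^2\le C\eps^2 .
\]
The functional \(\mathcal J\) is the Bayes risk of a linear estimator in the
filter's own model. The Kalman mean is \(\widetilde BY\), where
\(\widetilde B\) minimizes \(\mathcal J\), and
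\(\tr P_N^a=\mathcal J(\widetilde B)\le C\eps^2\). In particular
\(\|\widetilde B\|_\HS\le C\), and so
\(\|\widetilde B\mathcal O-E\|\le C\eps\). The risk on PDE data is
\(\|(\widetilde B\mathcal O-E)u_0\|^2+\eps^2\|\widetilde B\|_\HS^2\le C\eps^2\).
\end{proof}

\subsection{Feature-family specialization}

On a box, let \(b(x)=\prod_i\bar x_i(1-\bar x_i)\). The Dirichlet-bubble
features of \cite{LLW} are \(\sqrt2\,b(x)\cos(\omega_j\cdot x+\phi_j)\), with
independent \(\omega_j\sim\mathcal N(0,\gamma^2I_d)\) for a fixed bandwidth
\(\gamma\), and independent uniform phases \(\phi_j\).

\begin{proposition}[Dirichlet-bubble Gaussian features]\label{prop:rff}
Take \(M=\lceil(\log N)^{2d+3}\rceil\) such features, whiten them without
discarding any nonzero mass direction, and use implicit Euler. Then
\eqref{eq:consistent} holds on events whose probability tends to one. On these
events the filter attains the bound of Theorem~\ref{thm:pde}(b).
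\end{proposition}

The proof is in Appendix~\ref{app}. On a Diophantine rectangle, therefore, no
estimator and no placement can reach the parametric rate with asymptotically
fewer fixed sensors than this random-feature filter needs.

\section{Discussion}
\label{sec:discussion}

With fixed sensors, accumulated observability is governed by the product
\(N_oT\). In dimensions two to four its critical value is twice the sum of the
relaxation times of the resolved modes. The divergence of this sum was known
to rule out a finite observing set. Theorem~\ref{thm:main} shows that its
partial sums give the exact asymptotic cost of each resolution. Frequent
sampling lowers the noise level \(\eps\), but it does not shorten the dead
time.

The lower bounds hold on every domain. We prove that point sensors attain them
only on Diophantine boxes. Some restriction is needed, as the square shows,
and attainment on generic smooth domains remains open. It is also open whether
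independent sensors reach the constant of Theorem~\ref{thm:main}. For PDE data
with \(d\ge3\), Theorem~\ref{thm:pde} determines the sensor count only up to
the factor \(\chi_d\). The threshold statements are asymptotic, there is no
process noise, and Proposition~\ref{prop:rff} assumes exact arithmetic in the
whitening step.

\appendix
\section{Auxiliary Proofs}
\label{app}

\paragraph{Proof of Lemma~\ref{lem:gamma}.}
Put \(g(t)=2/t-\log|\frac{1+t}{1-t}|\) and
\(I_\alpha(Y)=\int_0^Yg(t)t^{\alpha-1}dt\). A change of variables gives
\[
\frac1x\int_0^1\log\Bigl|\frac{s+x}{s-x}\Bigr|s^{\alpha-1}ds
=\frac2{\alpha-1}-x^{\alpha-1}I_\alpha(1/x).
\]
The last term tends to zero as \(x\to0\), because \(g(t)=O(t^{-3})\) at
infinity. The left side is continuous and tends to zero as \(x\to\infty\). So
\(1\le\gamma_d<\infty\), and \(\gamma_d=1\) exactly when \(I_\alpha\ge0\).

The function \(g\) changes sign once, from positive to negative, at some
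\(t_0\in(0,1)\). Since
\(I_2(Y)=Y-\frac{Y^2-1}2\log|\frac{1+Y}{1-Y}|\to0\) as \(Y\to\infty\), we have
\(I_2\ge0\). Finally,
\[
I_\alpha(Y)-t_0^{\alpha-2}I_2(Y)=\int_0^Ytg(t)\,(t^{\alpha-2}-t_0^{\alpha-2})\,dt ,
\]
and the integrand has the sign of \(2-\alpha\) almost everywhere. Thus
\(I_\alpha\ge0\) if \(\alpha\le2\), and \(I_\alpha(Y)<0\) for large \(Y\) if
\(\alpha>2\). \qed

\paragraph{Proof of Corollary~\ref{cor:square}.}
If \(N_o<\mathfrak m(\Lambda)\), some retained eigenfunction vanishes at all
sensors, so \(W_N\) is singular.

On a smooth domain, Sogge's bound \cite{Sogge} states that
\(\sum_{t\le\sqrt{\lambda_k}\le t+1}\psi_k(x)^2\le C(1+t)^{d-1}\). A window
\([s,s+\log\Lambda]\) with \(s\ge\log^2\Lambda\) lies in one such cluster, and
lower windows contribute at most a power of \(\log\Lambda\). So
\(L_{\rm win}\le C\Lambda^{(d-1)/2}\). On the cube the eigenvalues lie in
\(\nu\pi^2\mathbb Z\), so \(L_{\rm win}\le C\mathfrak m(\Lambda)\log\Lambda\).
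Theorem~\ref{thm:random} with \(\delta=1/r\) gives (a) and (b).

For (c) we may assume \(N_o\le r\), by (b). A product of \(j\) distinct primes
congruent to \(1\) modulo \(4\) is a sum of two positive squares in \(2^j\)
ordered ways. Hence \(\mathfrak m(\Lambda)\) eventually exceeds every power of
\(\log\Lambda\). Call an eigenvalue \emph{heavy} if its multiplicity exceeds
\(\log^2\Lambda\), and \emph{light} otherwise. At most \(Cs/\log^2\Lambda\)
distinct heavy eigenvalues lie in \([0,s]\). The integration in the proof of
Lemma~\ref{lem:class}, together with \eqref{eq:rho}, gives for every retained
eigenvalue \(x\)
\begin{equation}\label{eq:heavy}
\sum_{\lambda\text{ heavy},\ \lambda\ne x}\log\frac{x+\lambda}{|x-\lambda|}
\le\frac{Cx}{\log\Lambda},
\end{equation}
where the sum is over distinct values. As in that proof, the same bound holds
for the transformed values \(s(\lambda)\). Put \(\eta=T/10\).

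Let \(B(S)=\prod_{\lambda\text{ heavy}}(S-s(\lambda))(S+s(\lambda))^{-1}\). By
\eqref{eq:allpass} with real \(z\), each factor contracts \(\|\cdot\|_\W\). The
vector \(B(S)a\) is supported on the light modes. These span a trial space with
\(L_{\rm win}\le C\log^3\Lambda\), so \eqref{eq:half} holds on that space with
probability tending to one. Apply it to \(B(S)a\) and use \eqref{eq:heavy} to
get
\[
|a_k|\le Ce^{(T/2+\eta)s_k}\|a\|_\W\qquad\text{for light }k .
\]
Subtract the light modes after time \(T/2+2\eta\), as in \eqref{eq:subtract}.
Then apply \eqref{eq:muntz} and \eqref{eq:heavy} to each sensor. For the
component \(a_\lambda\) in a heavy eigenspace this gives
\[
\|\bar Ha_\lambda\|\le Ce^{(T/2+3\eta)s(\lambda)}\|a\|_\W .
\]

It remains to invert \(\bar H\) on that eigenspace. Its dimension \(n\)
satisfies \(n\le N_o\) and \(n\le C\sqrt\lambda\), so
\(\lambda\ge c\log^4\Lambda\). The first \(n\) sensors give an \(n\times n\)
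block of \(H\). Its least singular value is at least \(n^{-1/2}\) times the
least distance from a row to the span of the other rows. Given the other rows,
this distance is at least \(|v(X_i)|\) for some normalized eigenfunction \(v\).
For trigonometric polynomials of degree \(O(\sqrt\lambda)\), the
multidimensional Tur\'an--Nazarov inequality \cite{FM} states that
\(\sup|v|\le(C/|\mathcal A|)^{C\sqrt\lambda}\sup_{\mathcal A}|v|\) for every
set \(\mathcal A\) of positive measure. Since \(\sup|v|\ge1\),
\[
\Pr\bigl(|v(X_i)|\le e^{-\eta\lambda/4}\bigr)\le Ce^{-c\sqrt\lambda}.
\]
The sum of these probabilities over rows and heavy eigenvalues tends to zero.
Also \(\sqrt{nN_o}\le e^{\eta\lambda/4}\) for large \(\Lambda\). With
probability tending to one, therefore,
\(\|a_\lambda\|\le e^{\eta s(\lambda)}\|\bar Ha_\lambda\|\) for all heavy
\(\lambda\). This proves \eqref{eq:modal} with \(T_1=9T/10\), and
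Lemma~\ref{lem:window} applies by \eqref{eq:box}. \qed

\paragraph{Proof of Proposition~\ref{prop:rff}.}
Let \(m=\lceil8\log N\rceil\) and \(\mathcal Q=[-1,1]^d\times[0,2\pi]\). Divide
\(\mathcal Q\) into \(O(m^{2d+2})\) equal cells of diameter at most
\(c_0m^{-2}\), with \(c_0\) small. By a union bound, every cell contains a pair
\((\omega_j,\phi_j)\) with probability tending to one. We work on this event.

\emph{Approximation of eigenfunctions.}
Let \(\ell\) be a norm-one functional on \(H^1_0\) that vanishes on the feature
space \(V\). Put \(g(\omega,\phi)=\ell(b\cos(\omega\cdot x+\phi))\), and let
\(g_m\) be its Taylor polynomial of degree \(m\) in \(\omega\). For
\(1\le R\le m\) and \(|\omega|_\infty\le R\), we have \(|g-g_m|\le(CR/m)^m\).
The function \(g\) vanishes at the sampled pairs. Markov's inequality in
\(\omega\) and Bernstein's inequality in \(\phi\) give
\(|\nabla g_m|\le Cm^2\sup_{\mathcal Q}|g_m|\) on \(\mathcal Q\). Hence
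\(\sup_{\mathcal Q}|g_m|\le2(C/m)^m\). Chebyshev's growth bound on lines
through the origin gives \(|g_m|\le(2R)^m\sup_{\mathcal Q}|g_m|\) for
\(|\omega|_\infty\le R\). It follows that \(|g|\le e^{-m}\le N^{-8}\) for
\(|\omega|_\infty\le cm\).

Next use the identities
\[
\frac{\sin\pi kt}{t(1-t)}=\frac{\sin\pi kt}{t}+(-1)^{k+1}\frac{\sin\pi k(1-t)}{1-t},
\qquad
\frac{\sin\pi kt}{t}=\frac12\int_{-\pi k}^{\pi k}e^{i\omega t}d\omega .
\]
They express an eigenfunction of \(A\) with eigenvalue \(\lambda\) as a mixture
of the functions \(b\cos(\omega\cdot x+\phi)\), with
\(|\omega|_\infty\le C\sqrt\lambda\) and total mass at most
\(C\lambda^{d/2}\). By duality, every normalized sine eigenfunction with
\(\lambda\le c_1m^2\) lies within \(Cm^dN^{-8}\) of \(V\) in \(H^1_0\). Let
\(\Pi\) be the projector onto these eigenfunctions.

\emph{Propagators.}
Let \(R_h=(I+hA)^{-1}\) and \(\theta N\le n\le N\). The operator
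\(\widetilde E_1\) is the Galerkin approximation of \(R_h\), both are
contractions, and \(\widetilde E_n=\widetilde E_1^n\). C\'ea's lemma and a
telescoping sum give \(\|(\widetilde E_n-R_h^n)\Pi\|_\HS\le N^{-6}\) for large
\(N\). By min--max, \(\|\widetilde E_n\|_\HS\le\|R_h^n\|_\HS\). For \(n\ge2d\)
we have \((1+h\lambda)^{-n/2}\le(1+\theta T\lambda/(2d))^{-d}\), and for
\(\lambda>c_1m^2\) we also have \((1+h\lambda)^{-n/2}\le e^{-cm^2}\). So
\(\|R_h^n\|_\HS\le C\) and \(\|R_h^n(I-\Pi)\|_\HS\le CN^{-3}\). Consequently
\[
\|\widetilde E_n(I-\Pi)\|_\HS^2\le\|R_h^n\|_\HS^2-\|\widetilde E_n\Pi\|_\HS^2\le CN^{-6},
\qquad
\|\widetilde E_n-R_h^n\Pi\|_\HS\le CN^{-3}.
\]

\emph{Pointwise bound.}
A sum \(f\) of \(j\) exponentials with imaginary exponents satisfies
\(\|f\|_{L^\infty(0,1)}\le Cj\|f\|_{L^2(0,1)}\), whatever the frequencies
\cite{Erdelyi}. On each coordinate line, an element \(v\) of
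\(V+\operatorname{ran}\Pi\) is a uniform limit of such sums with \(j\le CM\).
Applying the inequality in each variable gives
\(\|v\|_{L^\infty}\le(CM)^d\|v\|_{L^2}\). Hence
\(\|\widetilde E_n-R_h^n\Pi\|_{L^2\to L^\infty}\le CN^{-2}\). Finally, for
\(h\lambda\le1\),
\[
0\le(1+h\lambda)^{-n}-e^{-\lambda t_n}\le hT\lambda^2e^{-\theta T\lambda/2}.
\]
Since the sine eigenfunctions are uniformly bounded, this gives
\(\|R_h^n\Pi-e^{-t_nA}\|_{L^2\to L^\infty}\le C_\theta/N\), and
\eqref{eq:consistent} follows. \qed

\end{document}
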